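# The least oscillating corner of the uniform multivariate empirical process

Claude

*Autonomous unpublished manuscript*

**Abstract:** At each $s\in[0,\frac12]^d$ take the largest absolute increment of the uniform empirical process over intervals with lower corner $s$ and volume at most $a_n$, and let $\nu_n$ be the infimum of this quantity over $s$. Assuming $\log(1/a_n)/\log\log n\to\infty$, we obtain exact almost sure limits. Unlike those of the oscillation modulus, they depend on the dimension. For $d=2$ and $na_n\to\infty$, the ratio $\nu_n/a_n^{1/2}$ tends to a constant $\kappa>1$, and the limit is $1$ if only intervals of area exactly $a_n$ are admitted. For $d\ge3$ and $na_n/\log\log n\to\infty$ we have $\nu_n\sim(2(d-2)a_n\log\log(1/a_n))^{1/2}$; three smaller orders of $a_n$ are treated as well. For every fixed $k$, the two associated extreme $k$-spacings in the plane equal $(k\pm\sqrt k+o(1))/n$. For the first of them the exact asymptotics are also found when $d\ge3$.

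**Keywords:** multivariate empirical process, modulus of non-differentiability, spacings, infinite server queue, almost sure limits.

## 1. Introduction

The oscillation modulus describes an empirical process at the place where it is roughest. Einmahl and Ruymgaart (1987) determined its a.s. behavior over intervals of small volume, and none of their limits involves the dimension. We ask how small the oscillation is at the place where the process is calmest. The answer changes its form between dimensions two and three. In the plane no logarithmic factor survives, and for intervals of a given area the extreme deviation is exactly one standard deviation. Section 2 contains the probability bounds, Section 3 the strong laws for the moduli, and Section 4 those for spacings. We first fix the notation.

Let $X_1,X_2,\dots$ be independent and uniform on $I^d$, where $I=[0,1]$ and $d\ge2$ is fixed. Vectors are ordered coordinatewise, $[s,t]=\prod_j[s_j,t_j]$ and $|x|=\prod_j|x_j|$. For a set $R$, $|R|$ is its Lebesgue measure. Put
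$$N_n(R)=\#\{i\le n:X_i\in R\},\qquad U_n(R)=n^{-1/2}(N_n(R)-n|R|).$$
The oscillation modulus is $\omega_n(a)=\sup_s\sup_{t\ge s:\,|t-s|\le a}|U_n([s,t])|$, with $s,t\in I^d$. We study the *lower modulus*
$$\nu_n(a)=\inf_{s\in Q}\ \sup_{t\ge s:\,|t-s|\le a}|U_n([s,t])|,\qquad Q=[0,\tfrac12]^d. \tag{1.1}$$
The corner is kept away from the upper faces of the cube, where the inner supremum degenerates. We also consider
$$\tilde\nu_n(a)=\inf_{s\in Q}\ \sup_{t\ge s:\,|t-s|=a}|U_n([s,t])|, \tag{1.2}$$
and $\tilde\nu_n^{\pm}(a)$, in which $\pm U_n$ takes the place of $|U_n|$. Thus $\tilde\nu_n^\pm\le\tilde\nu_n\le\nu_n$. We abbreviate $a=a_n$, $u=na$, $L=\log(1/a)$, and always assume
$$L/\log\log n\to\infty. \tag{1.3}$$
No monotonicity of $\{a_n\}$ is required.

A rough count explains the role of $d$. A corner carries about $L^{d-1}$ essentially different intervals of volume $a$, and there are about $e^{dL}$ essentially different corners. By choosing the corner one can therefore suppress on the order of $L$ unfavorable events. For $d\ge3$ this leaves the maximum of $L^{d-2}$ variables (Theorem 3.2). For $d=2$ the two numbers balance, and when $na_n\to\infty$ we obtain a.s.
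$$\tilde\nu_n(a_n)\sim a_n^{1/2},\qquad \tilde\nu_n^\pm(a_n)\sim-a_n^{1/2},\qquad \nu_n(a_n)\sim\kappa a_n^{1/2},\quad\kappa>1$$
(Theorem 3.1). The one-sided statement remains exact down to intervals that hold a single observation (Theorem 4.1).

For the one-parameter Wiener process, the analogue of (1.1) is the modulus of non-differentiability of Csörgő and Révész (1979), which is asymptotic to $\pi(a/8L)^{1/2}$. Csörgő and Révész (1978) treat the largest increments of the Wiener sheet over rectangles of given area. The constant $1$ also occurs in the theory of Brownian slow points (Davis (1983), Greenwood and Perkins (1983)). There, as here, it is a zero of the second Hermite polynomial, and the passage to an Ornstein–Uhlenbeck exit problem goes back to Breiman (1967). In that theory the length of an interval varies, whereas here the area is fixed, the shape varies, and the corner has two parameters. Extreme multivariate spacings with a free position were studied by Deheuvels, Einmahl, Mason and Ruymgaart (1988); see Peres and Yang (2026) for general convex bodies. The minimax quantities (1.1) and (1.2), and those of Section 4, appear not to have been considered for $d\ge2$.

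Two preparations will be used throughout. Let $\Pi$ be a Poisson process of intensity $n$ on $\mathbb R^d$, and write
$$\bar\Pi(R)=\Pi(R)-n|R|,\qquad H=\{x\in I^d:|x|\le a\},\qquad |H|=a\sum_{i<d}L^i/i!.$$
Conditioning on $\Pi(I^d)=n$ gives the following standard comparisons.

**(P1)** An event concerning $\{X_1,\dots,X_n\}$ has probability at most $en^{1/2}$ times that of the same event for $\Pi\cap I^d$.

**(P2)** The factor may be replaced by $2$ if the event only involves the points in a fixed set of volume at most $\frac12$.

Next let $d=2$. For $r\in\mathbb R$ and $y\in I$ put
$$R_r(y)=[0,ae^r]\times[0,ye^{-r}],\quad R_r=R_r(1),\quad \xi_r=\Pi(R_r),\quad Y_r(y)=u^{-1/2}\bar\Pi(R_r(y)).$$
Then $H=\bigcup_{0\le r\le L}R_r$. A point $x$ with $0<|x|\le a$ enters $R_r$ at time $\rho=\log(x_1/a)$ and stays for a time $\sigma=\log(a/|x|)$. Since $n\,dx=ue^{-\sigma}d\rho\,d\sigma$, the process $\xi$ is a stationary $M/M/\infty$ queue, with generator
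$$\mathcal Lf(j)=u(f(j+1)-f(j))+j(f(j-1)-f(j)).$$
Its eigenfunctions are the Charlier polynomials (Karlin and McGregor (1958)). We need the second one:
$$p(j)=\{(j-u)^2-j\}/u,\qquad \mathcal Lp=-2p. \tag{1.4}$$
The eigenvalue $2$ matches the number $e^{2L}$ of corners, and $p(k)=0$ exactly when $u=k\pm\sqrt k$.

## 2. Fundamental inequalities

The letters $c,C$ denote positive constants that may change from line to line, and $[\,\cdot\,]$ is the integer part. Let $h(x)=(1+x)\log(1+x)-x$. Our first bound shows that thin intervals are negligible. Put
$$D_m(b)=\max_{i\le m}\ \sup_{|R|\le b}\big|N_i(R)-i|R|\big|,$$
where $R$ runs through the intervals in $I^d$, with or without their faces.

**Inequality 2.1.** *Assume (1.3) and $a\ge n^{-2}$. Let $\lambda=\lambda_n\to\infty$ with $\lambda^2\ge u$, and fix $\epsilon\in(0,1]$ and $\eta,K>0$. If $b=b_n\in[a^2,2a]$ and $m=m_n$ satisfy $mb=O(a^\epsilon u)$, then*
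$$P(D_m(b)>\eta\lambda)=O(n^{-K}). \tag{2.1}$$
*If $u\to\infty$, then also*
$$P\Big(\sup_{R\subset I^d:\,|R|\le a^{1+\epsilon}}|\bar\Pi(R)|>\eta u^{1/2}\Big)=O(a^K). \tag{2.2}$$

**Proof.** Inequality 3.1 of Einmahl and Ruymgaart (1987), with their $\epsilon=\frac12$, states that for $b<\frac14$
$$P(i^{1/2}\omega_i(b)\ge y)\le Cb^{-1}(\log(1/b))^{d-1}\exp\{-\tfrac12\,ib\,h(y/(ib))\}.$$
Use $h(x)\ge\frac x2\log(1+x)$ and the inequality $P(\max_i\|S_i\|\ge3y)\le3\max_iP(\|S_i\|\ge y)$ of Etemadi (1985) for partial sums of independent vectors. The left side of (2.1) is then at most
$$Cn^8\exp\{-c\lambda\log(1+ca^{-\epsilon}/\lambda)\}.$$
The quantity $\lambda\log(1+ca^{-\epsilon}/\lambda)$ increases with $\lambda$. If $\lambda\ge n^{1/4}$, it is at least $c\min(n^{1/4},a^{-\epsilon})$. Otherwise $a\le n^{-1/2}$, and for each fixed $w$ it eventually exceeds $w\log(1+cn^{\epsilon/2}/w)$. In both cases it is of larger order than $\log n$, which proves (2.1).

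For (2.2), realize $\Pi\cap I^d$ as $\{X_1,\dots,X_N\}$ with $N$ Poisson$(n)$. If $N\le2n$, the supremum is at most $D_{2n}(a^{1+\epsilon})+a|N-n|$. Moreover $P(|N-n|>n\wedge\frac\eta2(n/a)^{1/2})\le2e^{-c/a}$. Apply (2.1) with $\lambda=u^{1/2}$. □

The next inequality produces a corner with a prescribed property. Let $G$ be the d.f. of the uniform distribution on the simplex $\{y\in[0,\infty)^d:\sum y_j=1\}$, and define
$$\Gamma_d=\inf_{\tau:\,G(\tau)>0}\frac{\tau_1+\dots+\tau_d}{G(\tau)}=\min_{1/d<t\le1}\frac{dt}{\sum_{i=0}^d(-1)^i\binom di(1-it)_+^{d-1}}. \tag{2.3}$$
The two expressions agree because $G$ is symmetric and log-concave (Prékopa (1973)); the last denominator is $G(t,\dots,t)$. One finds $\Gamma_2=2$, $\Gamma_3=(3+\sqrt6)/2$, and $\Gamma_d<d$ for $d\ge3$. For $s,s'\in Q$ define $\tau(s,s')$ by $|s_j-s'_j|=a^{\tau_j}$.

**Inequality 2.2.** *Let $0\le\Gamma<\Gamma_d$ and $\epsilon=(1-\Gamma/\Gamma_d)/(10d)$. Let $E$ be an event determined by $\Pi\cap H$, and let $E_s$ be the same event for $\Pi-s$. Suppose that*
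$$P(E)\ge a^{\Gamma+\epsilon},\qquad P(E_s\cap E_{s'})\le a^{2\Gamma-\Gamma G(\tau(s,s'))-\epsilon}\quad\text{for almost all }s,s'\in Q. \tag{2.4}$$
*Then, if $a$ is smaller than a constant depending on $d$ and $\Gamma$,*
$$P(E_s\text{ occurs for no }s\in Q)\le\exp(-a^{-\epsilon}). \tag{2.5}$$

**Proof.** We begin with the second moment argument familiar from random coverings (Kahane (1985)). Put $\theta=5\epsilon$ and $w=a^\theta$. For $0\le i<[1/(4w)]$ let
$$Q_i=[2iw,(2i+1)w)^d,\qquad Z_i=w^{-d}\int_{Q_i}1_{E_s}\,ds.$$
If all $\tau_j\ge\theta$, then $\Gamma G(\tau)\le\sum_j(\tau_j-\theta)$. Indeed $G(\tau)=0$ when $\sum\tau_j\le1$, and otherwise
$$\Gamma G(\tau)\le(1-2d\theta)\sum\tau_j\le\sum\tau_j-d\theta.$$
Replacing each $\tau_j$ by $\tau_j\wedge1$ does not change $G$. Hence for $s,s'\in Q_i$
$$a^{-\Gamma G(\tau(s,s'))}\le\prod_j\frac{w}{|s_j-s_j'|\vee a}.$$
The average of the right side over $Q_i\times Q_i$ is at most $(2+2L)^d$. By (2.4) and the Cauchy–Schwarz inequality,
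$$P(Z_i>0)\ge a^{3\epsilon}(2+2L)^{-d}.$$

Every $x\in H$ has a coordinate not exceeding $a^{1/d}\le w$. So $Z_i$ depends only on those points of $\Pi$ that have a coordinate in $J_i=[2iw,(2i+2)w)$. Partition $\mathbb R$ into the $J_i$ and the remainder, and $\mathbb R^d$ into the product cells. The restrictions of $\Pi$ to these cells are independent, and each is used by at most $d$ of the $Z_i$. In this situation the generalized Hölder inequality of Finner (1992) gives
$$P(Z_i=0\text{ for all }i)\le\prod_iP(Z_i=0)^{1/d}\le\exp\{-ca^{-2\epsilon}L^{-d}\}.$$
This implies (2.5). □

Under (1.3), the bound (2.5) is still summable in $n$ after multiplication by $en^{1/2}$. By (P1), it therefore supplies a.s., for all large $n$, a corner $s\in Q$ at which the sample has any property that $E_s$ implies for the intervals inside $I^d$.

In the plane, (2.4) can be checked at a single corner. For $\delta\in(0,1)$, call $K_r=[\delta ae^r,ae^r]\times[\delta e^{-r},e^{-r}]$ the *core* of $R_r$. Let $\mathcal J$ be the class of unions of at most three subintervals of $[0,L]$.

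**Inequality 2.3.** *Let $d=2$ and $0\le\Gamma<2$. There is an $\epsilon\in(0,1)$ with the following property, where $\delta=a^\epsilon$. Let $E$ be determined by $\Pi\cap H$. For $J\in\mathcal J$, let $E(J)\supset E$ be determined by the points in $\bigcup_{r\in J}K_r$. If*
$$P(E)\ge a^{\Gamma+\epsilon},\qquad P(E(J))\le a^{-\epsilon}e^{-\Gamma|J|}\quad(J\in\mathcal J), \tag{2.6}$$
*then (2.5) holds for all sufficiently small $a$.*

**Proof.** Fix $s,s'$, and put $\Delta_j=|s_j-s_j'|=a^{\tau_j}$, $r_1=L(1-\tau_1)$, $r_2=L\tau_2$ and $l=\log(4/\delta)$. Suppose that $s'+K_r$ meets $s+H$, say $s'+x'=s+x$.

If $x_j'\in[\Delta_j/2,2\Delta_j]$ for some $j$, then $|r-r_j|\le l$. Otherwise $x_j\ge\frac12(x_j'\vee\Delta_j)$ for both $j$. Then $\Delta_1x_2'\le4a$ and $x_1'\Delta_2\le4a$, which gives $r_1-l\le r\le r_2+l$.

Let $J\in\mathcal J$ consist of the $r\in[0,L]$ for which neither conclusion holds. As $|\{r\in[0,L]:r_1\le r\le r_2\}|=LG(\tau)$, we have $|J|\ge L(1-G(\tau))-4l$. The translated events $E_s([0,L])$ and $E_{s'}(J)$ depend on disjoint regions. Hence
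$$P(E_s\cap E_{s'})\le a^{2\Gamma-\Gamma G(\tau)-2\epsilon}(4/\delta)^{8}\le a^{2\Gamma-\Gamma G(\tau)-11\epsilon}.$$
Choose $11\epsilon$ equal to the $\epsilon$ of Inequality 2.2. □

It remains to estimate the probability that a given corner in the plane is calm.

**Inequality 2.4.** *Let $u\ge u_0>0$, $\theta>0$ and $A\subset\mathbb N_0$. Suppose that, for one choice of sign, $\pm p\ge2\theta$ on $A$ and at its neighbors in $\mathbb N_0$. Then*
$$P(\xi_r\in A\text{ for }0\le r\le T)\le Ce^{-(2+c)T},\qquad T\ge0,$$
*where $c,C>0$ depend only on $u_0$ and $\theta$.*

**Proof.** In the variable $x=(j-u)u^{-1/2}$ we have $p=x^2-1-u^{-1/2}x$ and $\mathcal Lx^4=-4x^4+O(1+|x|^3)$, uniformly in $u\ge u_0$. So $v=1+x^4$ satisfies $\mathcal Lv\le-3v+C_1$ for some $C_1>0$. Put $f=\pm p-\theta+\theta v/C_1$. By (1.4) and $f\le Cv$,
$$\mathcal Lf\le-2f-\theta v/C_1\le-(2+c)f\quad\text{on }A.$$
Also $f\ge\theta$ on $A$ and at its neighbors. Thus $e^{(2+c)r}f(\xi_r)$, started in $A$ and stopped on leaving it, is a nonnegative supermartingale. Since the stationary mean of $v$ is $4+1/u$, the assertion follows. □

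To verify (2.6) we need matching upper and lower bounds, and these involve two exponents.

For a nondegenerate compact interval $A$, let $g(A)$ be the first Dirichlet eigenvalue of $-\mathcal A$ on $A$, where $\mathcal Af=f''-xf'$. It is positive and continuous in the endpoints, and $g([-1,1])=2$ with eigenfunction $1-x^2$. Moreover
$$g([-z,z])<2\quad(z>1),\qquad g([z,z'])=g([-z',-z])<2\quad(0<z<1,\ z'\text{ large}). \tag{2.7}$$
Indeed, $f=|x^2-z^2|$ satisfies $-\mathcal Af=2f-2|z^2-1|$ on $(-z,z)$ in the first case and on $(z,\infty)$ in the second. Its Rayleigh quotient for the normal law is therefore below $2$. In the second case this persists after a smooth cutoff far to the right.

For a Wiener sheet $W$ and $z>0$, put
$$q(T,z)=P(|W(x)|\le z\text{ whenever }1\le x_1\le e^T,\ x_1x_2\le1),\qquad \gamma(z)=-\lim_{T\to\infty}\frac{\log q(T,z)}T.$$
We use three facts about centered Gaussian laws. They are log-concave (Prékopa (1973)). Translating a symmetric convex set does not increase its probability (Anderson (1955)). Symmetric convex sets are positively correlated (Royen (2014)).

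By the last fact and scaling, $q$ is supermultiplicative in $T$. So the limit exists and is at most $-\log q(1,z)$, which is finite and tends to $0$ as $z\to\infty$. By the first fact $\gamma$ is convex, hence continuous. Furthermore,
$$\gamma(z)>g([-z,z]). \tag{2.8}$$
To see this, divide $[e^{i-1},e^i]\times[0,e^{-i}]$ into four congruent rectangles by halving both sides. Let $\zeta_i$ be the sum of the increments of $W$ over them, with checkerboard signs. The $\zeta_i$ are i.i.d. They are uncorrelated with, hence independent of, the process $W(e^r,e^{-r})$, which is a stationary diffusion with generator $\mathcal A$. Thus
$$q(T,z)\le e^{-g([-z,z])T}P(|\zeta_1|\le16z)^{[T]},$$
and (2.8) follows. Being convex and positive with limit $0$, the function $\gamma$ is strictly decreasing. So there is a unique $\kappa$ with
$$\gamma(\kappa)=2,\qquad\text{and}\qquad 1<\kappa<\infty. \tag{2.9}$$

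A *tube* is a set of bounded functions on $I$ of the form $S=\{b:b(1)\in A\}$ or $S=\{b:\|b\|\le z\}$, with $\|\cdot\|$ the supremum norm. Its exponent $e(S)$ is $g(A)$ or $\gamma(z)$, respectively.

**Inequality 2.5.** *For each tube $S$ and $\epsilon>0$ there is a $C$ such that, for all large $u$, all $L>0$ and all $J\in\mathcal J$,*
$$P(Y_r\in S\text{ for }r\in J)\le Ce^{-(e(S)-\epsilon)|J|}, \tag{2.10}$$
$$P(Y_r\in S\text{ for }0\le r\le L)\ge C^{-1}e^{-(e(S)+\epsilon)L}. \tag{2.11}$$
*For a tube of the second kind, (2.11) even holds for the smaller event $\{\sup_{x\in H}|\bar\Pi([0,x])|\le zu^{1/2}\}$.*

**Proof.** *First kind.* In the variable $x=(j-u)u^{-1/2}$, we have $\mathcal Lf\to\mathcal Af$ locally uniformly for smooth $f$ as $u\to\infty$.

Let $f$ be the positive first eigenfunction of a slightly larger interval that contains $A$ in its interior. It is bounded away from $0$ near $A$, and $\mathcal Lf\le-(g(A)-\epsilon)f$ on $A$ for large $u$. The supermartingale argument of Inequality 2.4 gives (2.10) for one interval, uniformly in the initial state. The Markov property extends it to $J$.

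Now let $\varphi$ be the first eigenfunction of $A$ itself, with maximum $1$ on $A$, continued to $\mathbb R$ as a solution of its differential equation. Put $f=\varphi+\beta\varphi^2$, where $0<\beta g(A)<\epsilon$. The zeros of $\varphi$ are simple, so $f\le0$ just outside $A$, and
$$\mathcal Af+(g(A)+\epsilon)f=\epsilon f-\beta g(A)\varphi^2+2\beta\varphi'^2>0\quad\text{on all of }A.$$
For large $u$, the process $e^{(g(A)+\epsilon)r}f(Y_r(1))$, stopped on leaving $A$, is therefore a submartingale. As $Y_0(1)$ is asymptotically normal, (2.11) follows.

*Second kind.* We have
$$Y_{r+t}(y)=Y_r(ye^{-t})+V_t(y),\qquad t\ge0. \tag{2.12}$$
Here the innovation $V$ is independent of the points with first coordinate at most $ae^r$, and its law does not depend on $r$. By the invariance principle (Bickel and Wichura (1971)), as $u\to\infty$ it can be coupled with
$$V^W_t(y)=W(e^t,ye^{-t})-W(1,ye^{-t})$$
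so that, for fixed $T$, $\sup_{t\le T}\|V_t-V^W_t\|\to0$ in probability. Let $q_0(T,z)=P(\sup_{t\le T}\|V^W_t\|\le z)$. The Gaussian version of (2.12), Anderson's inequality and the triangle inequality give
$$q(T,z)\le q_0(T,z)\le q(T,z+\eta)\big/P(\|W(1,\cdot)\|\le\eta). \tag{2.13}$$

Anderson's inequality also shows that, whatever the value of $Y_r$, the conditional probability of remaining in $S$ during $[r,r+T]$ is at most $q_0(T,z+\eta)+o(1)$. Take $\eta$ small, then $T$ large, then $u$ large. By (2.13) this bound is at most $e^{-(\gamma(z)-\epsilon)T}$, and iteration proves (2.10).

For (2.11) put $\|b\|_*=\sup_{0<y\le1}y^{-1/4}|b(y)|$. Call a block $[iT,(i+1)T]$ *good* if its innovation satisfies
$$\sup_{t\le T}\|V_t\|\le z-2\eta,\qquad\|V_T\|_*\le\eta.$$
Let $e^{-T/4}\le\frac12$. If $\|Y_{iT}\|_*\le2\eta$ and the block is good, then by (2.12) $Y$ stays in $S$ on the block and $\|Y_{(i+1)T}\|_*\le2\eta$. Kolmogorov's inequality on dyadic intervals gives, uniformly in $u$,
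$$P\Big(\sup_{0<y\le y_0}y^{-1/4}|V_T(y)|>\eta\Big)\le C\eta^{-2}y_0^{1/2}.$$
Hence, as $u\to\infty$, the lower limit of the probability of a good block is at least
$$P\Big(\sup_{t\le T}\|V^W_t\|\le z-3\eta,\ \|V^W_T\|_*\le\eta/2\Big)\ge c(\eta)\,q(T,z-3\eta).$$
Here we used Royen's inequality and (2.13). The constant $c(\eta)>0$ does not depend on $T$, since $V_T^W$ is a Wiener process with variance parameter below $1$. For $\eta$ small, $T$ large and $u$ large, a block is thus good with probability at least $e^{-(\gamma(z)+\epsilon)T}$.

In the same way, the event that $\|Y_0\|_*\le2\eta$ and $\sup_{x\in R_0}|\bar\Pi([0,x])|\le zu^{1/2}$ has probability bounded away from $0$ for large $u$. This event and the innovations of the successive blocks are independent, which proves the stronger form of (2.11). □

## 3. Application to the lower modulus

Upper bounds for the moduli will come from Inequalities 2.2 and 2.3. For the lower bounds we use the following blocking lemma. Let $\rho_n$ be one of $\nu_n,\tilde\nu_n,\tilde\nu_n^\pm$. Let $\Lambda$ be the inner supremum in its definition, formed with $\bar\Pi$ in place of $U_n$, at $s=0$, and over $t\in[0,\frac14]^d$ only.

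**Lemma 3.1.** *Let $a_n$ and $\lambda_n$ be as in Inequality 2.1. Suppose that $\lambda_n/\lambda_{n'}\to1$ whenever $n,n'\to\infty$ with $n/n'\to1$ and $a_n/a_{n'}\to1$. If $P(\Lambda\le z\lambda_n)=O(a_n^{d+\theta})$ for some $z\in\mathbb R$ and $\theta\in(0,1]$, then*
$$\liminf_{n\to\infty}n^{1/2}\rho_n(a_n)/\lambda_n\ge z\quad a.s.$$

**Proof.** Let $\epsilon=\theta/(d+3)$. Divide the indices $n$ into classes according to the four integers
$$l=[\log n],\qquad m=[L_n],\qquad[e^{\epsilon m}\log n],\qquad[e^{\epsilon m}L_n].$$
Within a class, $n$ and $a_n$ vary by factors $1+O(a_n^\epsilon)$. There are $O(e^{2\epsilon m})$ classes for given $l$ and $m$, and $m/\log l\to\infty$ by (1.3). Hence $\sum_{n'}a_{n'}^{3\epsilon}<\infty$, where $n'$ runs through the smallest members of the classes.

For each $n'$ take a grid in $Q$ of mesh $a_{n'}^{1+\epsilon}$. By (P2), the following holds outside an event of probability $O(a_{n'}^{3\epsilon})$. At every grid point $s'$ there is an admissible interval $R'=[s',s'+x']$, with $x'\in[0,\frac14]^d$, on which $n'^{1/2}U_{n'}$, taken with the relevant sign or in absolute value, exceeds $z\lambda_{n'}$. By the Borel–Cantelli lemma this is true a.s. for all large $n'$.

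Let $n$ be in the class of $n'$ and let $s\in Q$. Take the nearest grid point $s'$, and put $R=[s,s+(a_n/a_{n'})^{1/d}x']$. This interval is admissible for $\rho_n(a_n)$. Changing one coordinate at a time, we write $1_R-1_{R'}$ as a signed sum of at most $2d$ indicators of intervals of volume $O(a_{n'}^{1+\epsilon})$. Therefore
$$|n^{1/2}U_n(R)-n'^{1/2}U_{n'}(R')|\le2dD_{n'}(Ca_{n'}^{1+\epsilon})+D'_{[Cn'a_{n'}^\epsilon]}(2a_{n'}),$$
where $D'$ is formed from $X_{n'+1},X_{n'+2},\dots$. By (2.1), the right side is $o(\lambda_{n'})$ a.s. □

**Theorem 3.1.** *Let $d=2$, assume (1.3), and let $na_n\to\infty$. Then, with $\kappa>1$ defined by (2.9),*
$$\lim_{n\to\infty}\frac{\tilde\nu_n(a_n)}{a_n^{1/2}}=1,\qquad\lim_{n\to\infty}\frac{\tilde\nu^\pm_n(a_n)}{a_n^{1/2}}=-1,\qquad\lim_{n\to\infty}\frac{\nu_n(a_n)}{a_n^{1/2}}=\kappa\quad a.s.$$

**Proof.** *Upper bounds.* Let $S$ be a tube with $\Gamma=e(S)<2$, and take $\epsilon$ and $\delta=a^\epsilon$ from Inequality 2.3. The closed uniform $\eta$-neighborhood $S^\eta$ of $S$ is again a tube. Fix $\eta$ so small that $e(S^{2\eta})>\Gamma-\epsilon/2$.

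Let $Y_r^\circ(y)=u^{-1/2}\bar\Pi(R_r(y)\cap K_r)$. The set $R_r(y)\setminus K_r$ is a disjoint union of two intervals of area at most $\delta a$. By (2.2),
$$P\Big(\sup_{0\le r\le L}\|Y_r-Y_r^\circ\|>\eta\Big)=O(a^3).$$
Let $E'$ be the event in (2.11), in its stronger form for a tube of the second kind. Put
$$E(J)=\{Y_r^\circ\in S^\eta\text{ for }r\in J\},\qquad E=E'\cap E([0,L]).$$
Then
$$P(E)\ge P(E')-O(a^3),\qquad P(E(J))\le P(Y_r\in S^{2\eta}\text{ for }r\in J)+O(a^3).$$
Inequality 2.5, applied with $\epsilon/4$, now gives (2.6) for large $n$.

By Inequality 2.3 and (P1), a.s. for all large $n$ there is an $s\in Q$ with the following property. For a tube of the first kind, $a^{-1/2}U_n([s,t])\in A$ whenever $|t-s|=a$. For a tube of the second kind, $|U_n([s,t])|\le za^{1/2}$ whenever $|t-s|\le a$. The intervals in (2.7), and the values $z>\kappa$, yield all the upper bounds.

*Lower bounds.* We apply Lemma 3.1 with $\lambda=u^{1/2}$. The rectangles $R_r$ with sides at most $\frac14$ correspond to a time interval of length $L-\log16$. In the variable $x=(j-u)u^{-1/2}$, consider the sets
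$$\{|x|\le z\}\quad(0<z<1),\qquad\{x\le-z\}\ \text{ and }\ \{x\ge z\}\quad(z>1).$$
For large $u$ each satisfies the hypothesis of Inequality 2.4 with a fixed $\theta$. The probability of remaining in it is thus $O(a^{2+c})$, which settles $\tilde\nu_n$, $\tilde\nu_n^+$ and $\tilde\nu_n^-$. For $\nu_n$ use (2.10) and $\gamma(z)>2$ for $z<\kappa$. □

**Theorem 3.2.** *Let $d\ge3$ and assume (1.3). The following hold a.s., and also with $\tilde\nu_n$ or $\tilde\nu_n^+$ in place of $\nu_n$.*

(a) *If $na_n/\log\log n\to\infty$, then*
$$\lim_{n\to\infty}\frac{\nu_n(a_n)}{(a_n\log\log(1/a_n))^{1/2}}=(2(d-2))^{1/2}.$$

(b) *If $na_n/\log\log n\to c\in(0,\infty)$, then*
$$\lim_{n\to\infty}\frac{n^{1/2}\nu_n(a_n)}{\log\log n}=c(\beta-1),$$
*where $\beta>1$ solves $\beta(\log\beta-1)+1=(d-2)/c$.*

(c) *If $na_n/\log\log n\to0$ and $\log(na_n)/\log\log n\to0$, then*
$$\lim_{n\to\infty}\frac{n^{1/2}\nu_n(a_n)\log((\log\log n)/(na_n))}{\log\log n}=d-2.$$

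The next smaller order, $na_n=(\log n)^{-c}$, is treated in Corollary 4.1.

**Proof.** Define $\lambda>0$ by
$$u\,h(\lambda/u)=(d-2)\log L. \tag{3.1}$$
Since $h(x)\sim x^2/2$ at $0$ and $h(x)\sim x\log x$ at $\infty$, each of the three assertions says that $n^{1/2}\nu_n(a_n)\sim\lambda$. In each case $\lambda\to\infty$, $u^{1/2}=o(\lambda)$, and eventually $a\ge n^{-2}$. The regularity condition of Lemma 3.1 holds because $h^{-1}$ is increasing and concave with $h^{-1}(0)=0$. It suffices to bound $\nu_n$ from above and $\tilde\nu_n^+$ from below.

*Upper bound.* Fix $z>1$ and let $E=\{\sup_{x\in H}|\bar\Pi([0,x])|\le z^3\lambda\}$. We show that $P(E)\ge e^{-o(L)}$. Inequality 2.2 then applies with $\Gamma=0$, for which the second condition in (2.4) is trivial.

We use the geometric net of Einmahl and Ruymgaart (1987). Let $\theta=z^{-1/(d+1)}$, and consider the vectors
$$v=(\theta^{i_1},\dots,\theta^{i_d}),\qquad i\in\mathbb N_0^d,\quad\sum_j i_j=[L/\log(1/\theta)]-d.$$
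There are $O(L^{d-1})$ of them, they satisfy $a\le|v|\le za$, and every $x\in H$ lies below one of them. Their Inequality 2.2, applied to the restriction of $\Pi$ to a Borel set $B$, gives
$$P\Big(\sup_{x\le v}\pm\bar\Pi([0,x]\cap B)\ge y+d(2n|[0,v]\cap B|)^{1/2}\Big)\le2^dP(\pm\bar\Pi([0,v]\cap B)\ge y). \tag{3.2}$$

Let $B_0=\{x\in I^d:|x|<aL^{-d}\}$. Then $n|[0,v]\cap B_0|\le CuL^{-d}(\log L)^{d-1}$. By (3.2), Chebyshev's inequality and a sum over $v$,
$$P\Big(\sup_{x\in H}|\bar\Pi([0,x]\cap B_0)|\le u^{1/2}\Big)\to1. \tag{3.3}$$
Next let
$$A_v=\Big\{\sup_{x\le v}|\bar\Pi([0,x]\setminus B_0)|\ge z^2\lambda+d(2zu)^{1/2}\Big\}.$$
By (3.2), the Chernoff bound for the Poisson law, the convexity of $h$ and (3.1),
$$P(A_v)\le2^{d+1}\exp\{-zu\,h(z\lambda/u)\}\le2^{d+1}L^{-z^2(d-2)}=:\alpha.$$
The event $A_v$ depends only on the points in $[L^{-d}v/z,v]$. Each such interval meets only $O((\log L)^d)$ of the others. As $\alpha(\log L)^d\to0$, the Lovász local lemma (Alon and Spencer (2016), Lemma 5.1.1, with all weights $2\alpha$) yields
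$$P(\text{no }A_v\text{ occurs})\ge(1-2\alpha)^{CL^{d-1}}=e^{-o(L)}.$$
The last step uses $d\ge3$. This event is independent of the one in (3.3), and for large $n$ the two together imply $E$.

*Lower bound.* Fix $\delta\in(0,\frac12)$ and put $z=(1-\delta)^d$. Consider the vectors $v$ with
$$v_j=\delta^{i_j}/4,\quad i_j\in\mathbb N_0,\quad i_j\le\frac{L}{d\log(1/\delta)}\quad(j<d),\qquad|v|=a.$$
For large $n$ they lie in $[0,\frac14]^d$, and their number $m$ is at least $cL^{d-1}$. Split $[0,v]$ into the core $K_v=\prod_j(\delta v_j,v_j]$, of volume $za$, and the remainder $B_v$. If $v\ne v'$, then $v_j\le\delta v'_j$ for some $j\le d$, so that $K_{v'}$ misses $[0,v]$. Consequently the variables $\bar\Pi(K_v)$ are independent of each other and of the family $\{\bar\Pi(B_v)\}$.

Since $|B_v\cap B_{v'}|\le a\delta^{\max_j|i_j-i_j'|}$, we have $\sum_{v'}|B_v\cap B_{v'}|\le C_0a$ for a constant $C_0$. For bounded, compactly supported $f\ge0$, the Laplace functional of $\Pi$ gives
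$$P\Big(\int f\,d\bar\Pi\le-y\Big)\le\exp\Big\{-y^2\Big/\Big(2n\int f^2\Big)\Big\},\qquad y>0.$$
Apply this to the sum of the $1_{B_v}$ over a given set of at least $m/2$ vectors. The probability that all of them satisfy $\bar\Pi(B_v)\le-(8C_0u)^{1/2}$ is at most $e^{-2m}$. There are at most $2^m$ such sets. Hence, with probability at least $1-e^{-m}$, at least half of the $v$ have $\bar\Pi(B_v)>-(8C_0u)^{1/2}$.

For a Poisson$(\mu)$ variable $N$,
$$-\log P(N\ge\mu+y)\sim\mu h(y/\mu)\qquad\text{if }y\to\infty,\ y^2/\mu\to\infty.$$
One inequality is Chernoff's, and the other follows by applying Stirling's formula to the first $[(\mu+y)^{1/2}]$ terms of the tail. As $zu\,h(z\lambda/u)\le z^2(d-2)\log L$, we get $P(\bar\Pi(K_v)\ge z^2\lambda)\ge L^{-z(d-2)}$ for large $n$. For the variable $\Lambda$ belonging to $\tilde\nu_n^+$ it follows that
$$P(\Lambda\le z^3\lambda)\le e^{-m}+\exp\{-\tfrac12mL^{-z(d-2)}\}=O(a^{d+1}).$$
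Apply Lemma 3.1 and let $\delta\downarrow0$. □

## 4. Application to multivariate spacings

For $k\in\mathbb N$ define, with $t\in I^d$ and $t\ge s$,
$$m_{n,k}=\sup_{s\in Q}\ \inf\{|t-s|:N_n([s,t])\ge k\},\qquad M_{n,k}=\inf_{s\in Q}\ \sup\{|t-s|:N_n([s,t])\le k\}.$$
Thus $m_{n,k}$ is the volume needed to collect $k$ observations from every corner. Similarly, $M_{n,k}$ is the volume available at every corner if at most $k$ observations may be enclosed.

As in Mason (1984), spacings and moduli are dual. Consider the integers
$$T^+=u+n^{1/2}\tilde\nu_n^+(a)=\min_{s\in Q}\max_{|t-s|=a}N_n([s,t]),$$
$$T^-=u-n^{1/2}\tilde\nu_n^-(a)=\max_{s\in Q}\min_{|t-s|=a}N_n([s,t]).$$
For $a\le2^{-d}$, enlarging or shrinking an interval to volume $a$ shows that
$$\begin{aligned}T^+\ge k&\Rightarrow m_{n,k}\le a,&\qquad T^+<k&\Rightarrow m_{n,k}\ge a,\\ T^-\le k&\Rightarrow M_{n,k}\ge a,& T^->k&\Rightarrow M_{n,k}\le a.\end{aligned} \tag{4.1}$$

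### 4.1. The plane

**Theorem 4.1.** *Let $d=2$. For every fixed $k\ge1$,*
$$\lim_{n\to\infty}n\,m_{n,k}=k+\sqrt k,\qquad\lim_{n\to\infty}nM_{n,k}=k-\sqrt k\quad a.s.$$
*More generally, for any positive integers $k_n$ with $\log(n/k_n)/\log\log n\to\infty$,*
$$\frac{n\,m_{n,k_n}-k_n}{\sqrt{k_n}}\to1,\qquad\frac{nM_{n,k_n}-k_n}{\sqrt{k_n}}\to-1\quad a.s.$$

**Proof.** If $k_n\to\infty$, apply Theorem 3.1 and (4.1) with $na_n=k_n\pm z\sqrt{k_n}$, for $z$ on either side of $1$. Now let $k$ be fixed, and take $a=u/n$ with $u$ constant.

*Bounds valid at all corners.* Inequality 2.4 applies to $A=\{0,\dots,k-1\}$ if $u>k+\sqrt k$. It applies to $A=\{k+1,k+2,\dots\}$ if $0<u<k-\sqrt k$; for $k=1$ there is nothing to prove in this second case.

Take a grid of mesh $\eta a$ in $[0,\frac23]^2$. By (P2), outside an event of probability $O(n^{-c})$, each grid point $s'$ is the corner of a rectangle $[s',t]$ of area $a$, with sides in $[a,\frac14]$, whose count is not in $A$. This holds a.s. eventually along $n_i=[(1+\eta)^i]$. Given $s\in Q$, use the nearest grid point above $s$ in the first case and the nearest one below $s$ in the second. The rectangle $[s,t]$ then shows that $m_{n,k}\le(1+\eta)^2a$, respectively $M_{n,k}\ge(1-\eta)^2a$, along $n_i$. Both spacings are nonincreasing in $n$. Letting $\eta\downarrow0$ and $u$ tend to its critical value gives
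$$\limsup n\,m_{n,k}\le k+\sqrt k,\qquad\liminf nM_{n,k}\ge k-\sqrt k\quad\text{a.s.}$$

*Existence of an extreme corner.* Let $u$ be slightly below $k+\sqrt k$ and $A=\{0,\dots,k-1\}$, or let $u$ be slightly above $k-\sqrt k$ and $A=\{k+1,k+2,\dots\}$. In both cases $p>0$ on $A$ and $p(k)<0$. By (1.4), $-\mathcal L(p1_A)\le2p$ on $A$, with strict inequality at the state next to $k$. The Rayleigh quotient of $p1_A$ for the Poisson$(u)$ law is thus below $2$. In the second case this remains true after replacing $A$ by $\{k+1,\dots,k'\}$ with $k'$ large, which we do.

The chain killed on leaving the finite set $A$ therefore has first eigenvalue $\Gamma<2$. By the Perron–Frobenius theorem, its probability of surviving for a time $T$ lies between $C^{-1}e^{-\Gamma T}$ and $Ce^{-\Gamma T}$, for every initial state in $A$.

Take $\epsilon$ and $\delta=a^\epsilon$ from Inequality 2.3. Let $\xi_r^\circ$ count the points $x\in R_r$ with $|x|\ge\delta a$. These lie in $K_r$, and they are the customers whose service time is at most $\epsilon L$. Put
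$$E=\{\xi_r=\xi_r^\circ\in A\text{ for }0\le r\le L\},\qquad E(J)=\{\xi_r^\circ\in A\text{ for }r\in J\}.$$
With probability tending to $1$, and independently of $\xi^\circ$, the set $\{x\in I^2:|x|<\delta a\}$ contains no point of $\Pi$. Hence
$$P(E(J))\le2P(\xi_r\in A\text{ for }r\in J)\le Ce^{-\Gamma|J|}.$$

To bound $P(E)$ from below, divide $[0,L]$ into a fixed number $l>2/\epsilon$ of equal blocks. Require that $\xi$ stay in $A$ on $[0,L]$, and in addition that

- the customers present at time $0$ arrived after time $-1$;
- the customers present one time unit before the end of a block leave before its end;
- the customers present at time $L$ leave before time $L+1$.

The second requirement can be met from any state without leaving $A$, by replacing the customers one at a time, because $A$ is $\{0\}$ or has at least two elements. Ages and residual service times are exponential. By the Markov property, all requirements together therefore have probability at least $c^{\,l}e^{-\Gamma L}$. They force the service times of all customers seen during $[0,L]$ to be at most $L/l+2\le\epsilon L$, so they imply $E$.

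Thus (2.6) holds for large $n$. Inequality 2.3, (P1) and (4.1) give the two remaining bounds for fixed $k$.

Finally let $k_n$ be arbitrary. Choose nonrandom $k_n'\to\infty$, with $k_n'\le\log n$, so slowly that the convergence just proved is a.s. uniform in $k\le k'_n$. Apply the first paragraph to $k_n\vee k_n'$. □

### 4.2. Higher dimensions

For $d\ge3$, a count of all $e^{dL}$ corners would suggest the factor $d$ in the next theorem. The correct factor is the smaller number $\Gamma_d$ of (2.3), because most shapes can be tested on a coarser grid.

**Theorem 4.2.** *Let $d\ge3$ and let $k\ge1$ be fixed. Then*
$$\lim_{n\to\infty}n(\log n)^{(d-2)/k}\,m_{n,k}=c_{k,d}:=\Big(\frac{k!\,(d-1)!\,\Gamma_d}{k^{d-1}}\Big)^{1/k}\quad a.s.$$

For example, $m_{n,1}\sim(3+\sqrt6)/(n\log n)$ when $d=3$.

**Proof.** Let $\mathcal K$ be a family of $k$-point sets which, as a subset of $\mathbb R^{dk}$, is bounded and has a boundary of measure zero. Let $\mu(\mathcal K)$ be the expected number of its members contained in $\Pi$. Let $\Delta(\mathcal K)$ be the expected number of pairs of distinct, intersecting members contained in $\Pi$. Then
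$$e^{-\mu(\mathcal K)}\le P(\Pi\text{ contains no member of }\mathcal K)\le e^{-\mu(\mathcal K)+\Delta(\mathcal K)}. \tag{4.2}$$
These are the inequalities of Harris and Janson (Alon and Spencer (2016), Theorem 8.1.1), applied to the occupied cells of a grid whose mesh tends to zero.

Fix $b>0$, and put
$$a=bn^{-1}(\log n)^{-(d-2)/k},\qquad\Gamma=\frac{b^kk^{d-1}}{k!\,(d-1)!}.$$
Then $u\to0$ and $L\sim\log n$. A *cluster at $s$* is a set of $k$ points above $s$ whose coordinatewise maximum is $s+x$ with $x\in H$.

The expected number of $k$-sets of $\Pi$ in $[s,s+x]$ is $(n|x|)^k/k!$. In the coordinates $y_j=\log(1/x_j)$, the maxima of the clusters therefore have intensity
$$\frac{n^kk^d}{k!}e^{-k\sum y_j}\,dy\qquad\text{on }\Big\{y\ge0:\sum y_j\ge L\Big\}.$$
The total mass is $(\Gamma+o(1))L$. After normalization, $\sum y_j-L$ is tight and $y/\sum y_j$ has d.f. $G$. Given $x$, the $j$-th coordinates of the $k-1$ points that do not attain the maximum in direction $j$ are uniform on $[s_j,s_j+x_j]$.

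Call a cluster at $s$ *regular* if each of its points $z$ satisfies $|z-s|\ge\delta a$, and let $\mathcal K_s$ be the family of regular clusters. By the description above, for any $\eta>0$ we can fix $\delta>0$ so that the irregular clusters have mass at most $\eta L$ for large $n$.

A regular cluster lies in $[s+\delta x,s+x]$. Given one of its points $z$, the others thus lie in $[s,s+(z-s)/\delta]$, which has volume at most $\delta^{-d}a$. Since $u\to0$, it follows that
$$\Delta(\mathcal K_s\cup\mathcal K_{s'})=O(uL)=o(L)\quad\text{uniformly in }s,s'. \tag{4.3}$$

*Upper bound.* Let $\Gamma>\Gamma_d$, and choose $\tau\in(0,1]^d$ with $\Gamma G(\tau)>\sum\tau_j$. The regular clusters with $a^{\tau_j}\le x_j\le\frac14$ for all $j$ have mass at least $(\Gamma G(\tau)-\eta-o(1))L$.

Take a grid in $[0,\frac23]^d$ with mesh $\eta a^{\tau_j}$ in direction $j$. It has $O(a^{-\sum\tau_j})$ points. For small $\eta$, (4.2), (4.3) and (P2) show that every grid point carries such a cluster of observations, outside an event of probability $O(n^{-c})$. Moving the corner down to an arbitrary $s\in Q$ from the nearest grid point above it gives $m_{n,k}\le(1+\eta)^da$. We conclude along geometric subsequences, as in Theorem 4.1.

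*Lower bound.* Let $\Gamma<\Gamma_d$, and let $E_s$ be the event that $\Pi$ contains no cluster at $s$. By (4.2), $P(E_s)\ge a^{\Gamma+o(1)}$.

A member of $\mathcal K_s\cap\mathcal K_{s'}$ is a cluster at $s\vee s'$. Write its maximum as $(s\vee s')+x$. For each $j$, the volume constraint at whichever of $s,s'$ has the smaller $j$-th coordinate gives
$$|s_j-s_j'|\prod_{i\ne j}x_i\le a.$$
So either the cluster is irregular at $s\vee s'$, or $x_j\ge\delta|s_j-s_j'|$ for all $j$. In the latter case
$$y_j\Big/\sum_i y_i\le\tau_j(s,s')+L^{-1}\log(1/\delta)\qquad\text{for all }j.$$
As $G$ is uniformly continuous, we obtain, uniformly in $s,s'$,
$$\mu(\mathcal K_s\cup\mathcal K_{s'})\ge\big(2\Gamma-\Gamma G(\tau(s,s'))-3\eta-o(1)\big)L.$$
For small $\eta$, (4.2) and (4.3) now give (2.4). By Inequality 2.2 and (P1), $m_{n,k}\ge a$ a.s. for all large $n$. Since $\Gamma=\Gamma_d$ means $b=c_{k,d}$, the proof is complete. □

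### 4.3. The moduli for bounded $na_n$

**Corollary 4.1.** (a) *Let $d=2$ and $na_n\to c\in(0,\infty)$. Then a.s.*
$$n^{1/2}\tilde\nu_n^+(a_n)\to\max\{k\in\mathbb N_0:k+\sqrt k<c\}-c,$$
$$n^{1/2}\tilde\nu_n^-(a_n)\to c-\min\{k\in\mathbb N:k-\sqrt k>c\},$$
*provided $c$ is not of the form $k+\sqrt k$, respectively $k-\sqrt k$.*

(b) *Let $d\ge3$ and $na_n=(\log n)^{-c}$ with $c>0$. If $(d-2)/c\notin\mathbb N$, then*
$$n^{1/2}\nu_n(a_n)\to[(d-2)/c]\quad a.s.$$
*If $(d-2)/c=k\in\mathbb N$, the limit is $k$ when $c_{k,d}<1$, and $k-1$ when $c_{k,d}>1$.*

**Proof.** By (4.1), Theorems 4.1 and 4.2 determine the relevant integer $T^+$ or $T^-$ for all large $n$. For (b), note also that $|n^{1/2}\nu_n(a_n)-T^+|\le u\to0$. □

We do not know a closed form for $\kappa$. The two-sided planar moduli for bounded $na_n$, the quantities $\tilde\nu_n^-$ and $M_{n,k}$ for $d\ge3$, and sequences that violate (1.3) are not treated here.
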